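\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Supports of degenerate distributions]{On the Dimension of the Support when Kendall's or Spearman's Coefficient is Degenerate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Rank correlation, asymptotic variance, copula, packing dimension, Hausdorff dimension}

\begin{abstract}
Pinelis showed, by one argument for both statistics, that the asymptotic variance of Kendall's $\tau$ or Spearman's $\rho$ can vanish only if the underlying distribution has a support of zero area. We ask how large the dimension of this support can be when the marginals are uniform. For $\tau$, even the Hausdorff dimension can equal $2$. For $\rho$, the largest possible packing dimension is exactly $3/2$, and the supremum of the Hausdorff dimensions lies between $4/3$ and $1.458$. The examples come from a necessary and sufficient condition, one for each statistic, for a measure to occur as a local piece of a degenerate distribution.
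\end{abstract}

\maketitle

\section{Introduction}

Consider real random variables $X$ and $Y$ with continuous distribution functions $F_X$ and $F_Y$. Let $\mu$ be their \emph{copula}, by which we mean the law of $(F_X(X),F_Y(Y))$, and let $S\subseteq[0,1]^2$ be its support. We write $\la_k$ for Lebesgue measure on $\R^k$, and $\dim_H$, $\dim_P$ for Hausdorff and packing dimension \cite{fa}. If $X$ and $Y$ have positive continuous densities on $\R$, then $S$ has the same dimensions as the support of $(X,Y)$.

By Hoeffding \cite{ho}, Kendall's $\tau$ and Spearman's $\rho$ for a sample of size $n$, centered and multiplied by $\sqrt n$, have normal limits whose variances $\si_\tau^2$ and $\si_\rho^2$ depend only on $\mu$. These variances may vanish. Pinelis \cite{pi} proved that both are positive if the support contains the vertices and an interior point of an axis-parallel rectangle, and deduced that both are positive if the support has positive area. Copulas with $\si_\tau^2=0$ were studied again by Borga, Das, Mukherjee and Winkler \cite{bdmw}, as permutons that are conditionally constant with respect to inversions. They constructed such copulas from the boundaries of tilted rectangles.

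This leaves a wide gap between the area condition and these one-dimensional examples, since supports of copulas can have any dimension between $1$ and $2$ \cite{fnr}. Is a large dimension of $S$ enough for non-degeneracy? We know of no earlier work on this question. The answer depends on the statistic:
\begin{itemize}
\item $\si_\tau^2=0$ is possible with $\dim_HS=2$ (Corollary~\ref{cor:tau});
\item $\si_\rho^2>0$ if $\dim_PS>3/2$, or if $\dim_HS>(3+\sqrt{33})/6=1.457\ldots$ (Theorem~\ref{th:upper});
\item $\si_\rho^2=0$ is possible with $\dim_PS=3/2$, and with $\dim_HS\ge4/3$ (Corollary~\ref{cor:rho}).
\end{itemize}

The examples rest on Theorems~\ref{th:tau} and~\ref{th:rho}, which determine what a degenerate copula can look like locally. They use the following terms. A nonzero compactly supported measure $\nu$ on $\R^2$ is \emph{admissible} if its marginals have bounded densities, and its distribution function is denoted by $F_\nu$. It is a \emph{piece} of $\mu$ if the restriction of $\mu$ to some closed axis-parallel square is a positive multiple of the image of $\nu$ under a homothety $z\mapsto z_0+hz$, $h>0$. A function of $(x,y)$ \emph{splits} on a set if it equals $f(x)+g(y)$ there, for some Lipschitz functions $f,g\colon\R\to\R$. Identities between densities or derivatives are meant almost everywhere.

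\section{Kendall's $\tau$}

For an admissible $m$ with marginal distribution functions $M_1,M_2$, put
\begin{align*}
D_m(x,y)&:=\int\sgn(x-x')\sgn(y-y')\,m(dx',dy')\\
&=4F_m(x,y)-2M_1(x)-2M_2(y)+m(\R^2).
\end{align*}
Hoeffding's formula shows that $\si_\tau^2=0$ exactly when $D_\mu$ is constant on $S$; see \cite[Proposition~2.1]{pi}.

Let $R:=\{4\le x+y\le10,\ |x-y|\le4\}$, a tilted rectangle inscribed in $[0,7]^2$, and let $\Gamma$ be its boundary. The uniform law on $\Gamma$ is an example of the kind considered in \cite{bdmw}. By varying the density on $\Gamma$, one can make room for mass inside.

\begin{lemma}\label{lem:frame}
Let $m$ be admissible and supported in the interior of $R$, and suppose that $F_m$ splits on $\Gamma\cup\supp m$. Then there is a measure $\ka$ on $\Gamma$ such that $m+\ka$ has uniform marginals on $[0,7]$ and $D_{m+\ka}$ is constant on $\Gamma\cup\supp m$.
\end{lemma}

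\begin{proof}
Let $\Psi:=F_m-\alpha(x)-\beta(y)$ vanish on $\Gamma\cup\supp m$, with $\alpha,\beta$ Lipschitz. On the side of $R$ with outward normal $(e_1,e_2)\in\{-1,1\}^2$,
\begin{equation}\label{eq:side}
F_m=1_{\{e_2=1\}}M_1(x)+1_{\{e_1=1\}}M_2(y)-1_{\{e_1=e_2=1\}}m(\R^2).
\end{equation}
Differentiating $\Psi=0$ along this side gives the second equality in
\[
k:=C-e_2\big(1_{\{e_2=1\}}M_1'(x)-\alpha'(x)\big)=C-e_1\big(1_{\{e_1=1\}}M_2'(y)-\beta'(y)\big).
\]
Take $C$ so large that $k>0$, and let $\ka:=k\,|dx|=k\,|dy|$ on $\Gamma$.

The values $k_-$ and $k_+$ of $k$ at the lower and upper points of $\Gamma$ with abscissa $x$ satisfy $k_-+k_+=2C-M_1'$ and $k_--k_+=M_1'-2\alpha'$. So the first marginal of $m+\ka$ has density $2C$, and $\partial_xD_\ka=2M_1'-4\alpha'$ inside $R$. The same reasoning applies to $y$. Hence $D_{m+\ka}-4\Psi$ is constant on $R$.
\end{proof}

\begin{theorem}\label{th:tau}
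An admissible measure $\nu$ is a piece of a copula with $\si_\tau^2=0$ if and only if $F_\nu$ splits on $\supp\nu$.
\end{theorem}

\begin{proof}
If $\si_\tau^2=0$, then $F_\mu$ splits on $S$. On a square $Q$, the difference $F_\mu-F_{\mu|_Q}$ splits. This proves necessity.

For sufficiency, choose a random point $(\xi,\zeta)$ in $[\frac15,\frac25]\times[\frac35,\frac45]$ such that the law of $(2-\xi,4+\zeta)$ is a normalized homothetic image of $\nu$. The two intervals are disjoint, so there is one Lipschitz function $\phi$ with
\[
G(s,t):=\P(\xi\ge s,\ \zeta\le t)=\phi(s)-\phi(t)
\]
on the support of $(\xi,\zeta)$. Let $m$ be the sum of the laws of $(2-\xi,4+\zeta)$ and $(4-\zeta,6-\xi)$. These live on disjoint squares in the interior of $R$.

For $t\in[0,1]$, put $x_i:=i-1+t$ for odd $i$ and $x_i:=i-t$ for even $i$. Put also $a:=\P(\xi\le t)$ and $b:=\P(\zeta\le t)$. The following table lists the marginals of $m$ and defines $\alpha$ and $\beta$ on $[0,7]$:
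\[
\begin{array}{c|ccccccc}
i&1&2&3&4&5&6&7\\\hline
M_1(x_i)&0&1-a&1&2-b&2&2&2\\
M_2(x_i)&0&0&0&0&b&2-a&2\\
\alpha(x_i)-\phi(t)&-1&-1&b-1&0&0&b-1&-1\\
\beta(x_i)+\phi(t)&0&1-b&1&1&1&2-a&2-b
\end{array}
\]
The definitions agree at the integers, so $\alpha$ and $\beta$ are Lipschitz. The four sides of $R$ consist of the points $(x_i,x_j)$ with $i+j=5$, $j=i+4$, $i=j+4$ and $i+j=11$. There the table gives $\alpha(x_i)+\beta(x_j)=0$, $M_1(x_i)$, $M_2(x_j)$ and $M_1(x_i)+M_2(x_j)-2$, respectively, in agreement with \eqref{eq:side}. For $(s,t)$ in the support of $(\xi,\zeta)$,
\begin{align*}
F_m(2-s,4+t)&=G(s,t)=\alpha(2-s)+\beta(4+t),\\
F_m(4-t,6-s)&=2-\P(\xi\le s)-G(s,t)=\alpha(4-t)+\beta(6-s).
\end{align*}
Now apply Lemma~\ref{lem:frame} and rescale to the unit square.
\end{proof}

One family of measures will serve for all our examples. Put
\[
c_i:=2^{-i}(1+1/i),\qquad r_k:=\frac{2^{-k}}{k(k+1)},
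\]
and let $\omega_1,\omega_2,\dots$ be independent fair bits. For an injection $\pi\colon\N\to\N$, let $\nu_\pi$ be the law of
\begin{equation}\label{eq:digits}
(x,y)=\Big(\sum_ic_i\omega_i,\ \sum_ic_i\omega_{\pi(i)}\Big),
\end{equation}
and let $H(k)$ be the cardinality of $\{1,\dots,k\}\cup\{\pi(1),\dots,\pi(k)\}$. Since $c_k-\sum_{i>k}c_i\ge r_k$, two sequences first differing at place $k$ give values of $x$ at least $r_k$ apart. In particular, $x$ determines $\omega$, and both coordinates lie in a Cantor set $E$.

\begin{lemma}\label{lem:digits}
The measure $\nu_\pi$ is admissible. Every Borel set $A$ with $\nu_\pi(A)>0$ has $\dim_HA\ge\liminf H(k)/k$ and $\dim_PA\ge\limsup H(k)/k$.
\end{lemma}

\begin{proof}
Both $\sum2^{-i}\omega_i$ and $\sum2^{-i}\omega_i/i$ are lexicographically nondecreasing, and the first is uniform on $[0,1]$. So their sum has a density bounded by $1$. Next, a set of diameter less than $r_k$ fixes $H(k)$ bits, and therefore has measure at most $2^{-H(k)}$. As $\log_2(1/r_k)\sim k$, the lower and upper local dimensions of $\nu_\pi$ are everywhere at least the stated limits. The claim follows from \cite[Proposition~2.3]{fa}.
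\end{proof}

\begin{corollary}\label{cor:tau}
There is a copula with $\si_\tau^2=0$ and $\dim_HS=2$.
\end{corollary}

\begin{proof}
Take $\pi(i)=i^2$, so that $H(k)=2k-\lfloor\sqrt k\rfloor$. The set $K:=\supp\nu_\pi\subseteq E\times E$ has Hausdorff dimension $2$ and meets each vertical line at most once. Choose $z_1,z_2,\ldots\in K$ accumulating at every point of $K$. Since $E$ is nowhere dense, we can successively choose closed segments $K_k$ of slope $1$, within $1/k$ of $z_k$, whose two projections avoid $E$ and the corresponding projections of the earlier segments. Let $\nu_k$ be the uniform law on $K_k$, and let $K^*:=K\cup\bigcup_kK_k$.

The continuous function $F_{\nu_k}$ takes only the values $0$ and $1$ on the compact set $K^*\setminus K_k$. Thus $K^*$ is a union of three compact sets with disjoint first projections, on each of which $F_{\nu_k}$ is an affine function of $x$. Hence $F_{\nu_k}=f_k(x)$ on $K^*$ for a Lipschitz $f_k\colon\R\to[0,1]$. If the weights $p_k>0$ decrease fast enough, then $\sum p_kf_k$ is Lipschitz and $\sum p_k\nu_k$ is admissible. This measure has support $K^*$, and Theorem~\ref{th:tau} applies to it.
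\end{proof}

So, for Kendall's statistic, the condition $\la_2(S)>0$ cannot be replaced by any lower bound on the dimension of $S$.

\section{Spearman's $\rho$}

Here Hoeffding's formula (\cite[(9.27)]{ho}; see also \cite[Section~3]{pi}) shows that $\si_\rho^2=0$ exactly when
\begin{equation}\label{eq:crit}
uv-f(u)-g(v)\quad\text{is constant on }S,
\end{equation}
where
\[
f(u):=\int_{u'\le u}v'\,\mu(du',dv'),\qquad g(v):=\int_{v'\le v}u'\,\mu(du',dv').
\]
Both functions are $1$-Lipschitz.

We shall use the two-ends Furstenberg inequality of Wang and Wu (\cite[Theorem~2.1]{ww}, restated in \cite[Theorem~1.3]{ww2}), in the following form. Fix $\epsilon\in(0,1)$ and $C$. Take lines $\ell$ with $\Delta$-separated directions. For each, let $Y_\ell$ be a union of $\Delta$-discs centered on $\ell$ and lying in the unit disc, with $\la_2(Y_\ell)\ge\vartheta\Delta$. Suppose that every part of length $\Delta^\epsilon$ of the $\Delta$-neighborhood of $\ell$ contains at most the fraction $C\Delta^{\epsilon^2}$ of $Y_\ell$. Then
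\begin{equation}\label{eq:ww}
\la_2\Big(\bigcup_\ell Y_\ell\Big)\ge c(\epsilon,C)\,\Delta^\epsilon\vartheta^{1/2}\sum_\ell\la_2(Y_\ell).
\end{equation}

\begin{theorem}\label{th:upper}
Suppose that $\si_\rho^2=0$. Then
\begin{enumerate}
\item[(a)] $S$ meets at most $C\delta^{-3/2}$ dyadic squares of side $\delta$, with an absolute constant $C$, so that $\dim_PS\le3/2$;
\item[(b)] $\dim_HS\le(3+\sqrt{33})/6$.
\end{enumerate}
\end{theorem}

\begin{proof}
Add a constant to $g$ so that $\Phi:=uv-f(u)-g(v)$ vanishes on $S$. Call the dyadic $\delta$-squares in $[0,1]^2$ cells. On a cell meeting $S$ one has $|\Phi|\le4\delta$.

(a) We use the standard passage from oscillatory integrals to sublevel sets (cf.\ \cite{ccw}). Plancherel's theorem gives $\big|\int_{[0,1]^2}e^{it\Phi}\,d\la_2\big|\le\sqrt{2\pi/|t|}$. Also, $1_{\{|x|\le1\}}\le2\int_{-1}^1(1-|t|)e^{itx}dt$. Therefore
\[
\la_2\{|\Phi|\le4\delta\}\le2\int_{-1}^1\sqrt{8\pi\delta/|t|}\,dt=C\delta^{1/2}.
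\]

(b) Let $0<s<\dim_HS$. Frostman's lemma gives a probability measure on $S$ assigning mass $O(r^s)$ to every square of side $r$. Fix a small $\epsilon$, and write $A\lessapprox B$ for $A\le C\delta^{-O(\epsilon)}B$ with $C$ independent of $\delta$. There is a family $\E$ of cells whose masses agree within a factor $2$ and sum to at least $c/\log(1/\delta)$. Thus $\delta^{-s}\lessapprox\#\E$, and each dyadic $r$-square contains $\lessapprox r^s\#\E$ of these cells.

We first make Wolff's two-ends reduction. In each row, choose a dyadic interval $I$, $|I|\ge\delta$, maximizing $|I|^{-\epsilon}$ times the number of cells of $\E$ over $I$, and discard the other cells. At least the fraction $\delta^\epsilon$ survives. A subinterval $I'$ with $|I'|\ge\delta$ carries the fraction $O((|I'|/|I|)^\epsilon)$ of the survivors. Pigeonholing the rows gives $\E_1\subseteq\E$ with $\#\E\lessapprox\#\E_1$, whose nonempty rows all have the same $|I|=r$ and between $N$ and $2N$ cells.

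Group these rows by $I$ and by the residue of the row number modulo $1/r$. There are at most $r^{-2}$ groups. To a row at height $v$ attach the line $y=vx-g(v)$. To a cell with center $(u,v)$ attach the $\delta$-disc centered on this line at abscissa $u$. All these discs lie within $O(\delta)$ of the graph of $f$, and slopes within a group are $(\delta/r)$-separated.

Translate one group and dilate it by $c/r$, with $c$ a small constant. Then \eqref{eq:ww} applies with $\Delta=c\delta/r$ and $\vartheta\asymp N\Delta$, and its left side is $O(\Delta)$. Hence the group has $\lessapprox N^{-1/2}(r/\delta)^{3/2}$ cells. Summing over the groups and using $\#\E_1\le2N/\delta$, we obtain $(\#\E)^3\lessapprox\delta^{-4}/r$.

Repeat the argument for the columns of $\E_1$, obtaining $\E_2\subseteq\E_1$ and a length $r'$. With $\bar r:=\max(r,r')$,
\begin{equation}\label{eq:broad}
(\#\E)^3\lessapprox\delta^{-4}/\bar r.
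\end{equation}
Each row and each column of $\E_2$ lies in a single dyadic $\bar r$-square. If such a square $Q$ holds $e_Q$ cells of $\E_2$, then they occupy at least $2\sqrt{e_Q}$ rows and columns together. So $\sum_Q\sqrt{e_Q}\le1/\delta$, and
\[
\#\E\lessapprox\sum_Qe_Q\lessapprox\delta^{-1}(\bar r^s\#\E)^{1/2}.
\]
Thus $\#\E\lessapprox\delta^{-2}\bar r^s$, and \eqref{eq:broad} gives $(\#\E)^{3s+1}\lessapprox\delta^{-4s-2}$. Let $\delta\to0$ and then $\epsilon\to0$. We get $s(3s+1)\le4s+2$, which is (b).
\end{proof}

This proof used only that $uv$ splits on $S$. In \eqref{eq:crit}, however, $f'$ and $g'$ must be the regression functions of $\mu$ itself. The next theorem shows that, locally, this is no further restriction.

\begin{theorem}\label{th:rho}
An admissible measure $\nu$ is a piece of a copula with $\si_\rho^2=0$ if and only if the function $xy$ splits on $\supp\nu$.
\end{theorem}

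\begin{proof}
Splitting of $xy$ is preserved by homotheties, so necessity follows from \eqref{eq:crit}.

For sufficiency, we insert a small copy of $\nu$ into a degenerate copula carried by segments. The resulting defect can be moved by adding mass on other curves of the level set in \eqref{eq:crit}. We move it around circuits along which it decays geometrically.

The parameters are chosen in this order: a large even integer $M$, small numbers $\eta$ and $\vp$, and a much smaller $r$. Put $L:=M^2$. It suffices, after rescaling, to construct $\mu$ on $[-L,L]^2$ with both marginals equal to $\la_1$. We make it symmetric under $(u,v)\mapsto(v,u)$, so that $g=f$. Implied constants may depend on $M$, except in expansions in powers of $M$.

\smallskip\emph{Step 1: a family of candidates.}
Let $\X$ be the set of pairs $(m,w)$, where $m$ is a symmetric nonnegative measure on $[-L,L]^2$ with marginal $m_1\le\vp\la_1$, and $w\in\R^L$ satisfies $\sum w_i=L$ and $|w_i-1|\le\sqrt\vp$. This set is convex and weakly compact.

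Given $(m,w)$, cut $[-L,L]$ into consecutive intervals $I_1^-,\dots,I_L^-,I_1^+,\dots,I_L^+$ whose $(\la_1-m_1)$-masses are proportional to $w_1,\dots,w_L,w_1,\dots,w_L$. Let $T$ be the involution that maps each $I_i^+$ decreasingly onto $I_i^-$ and preserves $\la_1-m_1$. Then
\[
\mu:=m+(\mathrm{id},T)_*(\la_1-m_1)
\]
is symmetric with marginals $\la_1$. Define $f$ from $\mu$ as above. Let $\Lambda_i$ be the value of $uv-f(u)-f(v)$ at the upper left corner of $I_i^+\times I_i^-$, let $\bar\Lambda$ be the mean of the $\Lambda_i$, and set
\[
\Phi(u,v):=uv-f(u)-f(v)-\bar\Lambda,\qquad\hat w_i:=w_i+\Lambda_i-\bar\Lambda.
\]
If $m=0$, then $f(u)=(L-|u|)^2/2$ at all the cut points, whence $\Lambda_i=-(L^2+w_i^2)/2$. A general $m$ changes this by $O(\vp)$. Consequently
\begin{equation}\label{eq:w}
\sum\hat w_i=L,\qquad|\hat w_i-1|=O(\vp)\le\sqrt\vp.
\end{equation}

For a symmetric measure $\ka$ with bounded marginal density, let $a[\ka]$ be the density of the first marginal of $(v-Tu)\,\ka(du,dv)$. Define the \emph{defect} of $\ka$ by
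\[
b[\ka](u):=a[\ka](u)-a[\ka](Tu)\,|T'(u)|,\qquad u\in\textstyle\bigcup_iI_i^+.
\]
Both are linear in $\ka$ when $(m,w)$ is fixed. The definitions give
\begin{equation}\label{eq:defect}
f'=T+a[m],\qquad\frac d{du}\Phi(u,Tu)=-b[m](u)\quad\text{on each }I_i^+.
\end{equation}

A subscript $0$ on $T$ or $\Phi$ refers to the \emph{base case} $m=0$, $w=(1,\dots,1)$. With $\{u\}$ the fractional part and $\chi(u):=\{u\}(1-\{u\})$,
\begin{align}
T_0u&=u-L\sgn u+1-2\{u\},\notag\\
\Phi_0(u,v)&=L(|u|+|v|)-\tfrac12(u-v)^2-\chi(u)-\chi(v)-\tfrac12(L^2-1).\label{eq:base}
\end{align}
At distance at least $1/10$ from the integers, and uniformly on $\X$,
\begin{equation}\label{eq:close}
T-T_0,\quad T'+1,\quad f'-T_0,\quad\Phi-\Phi_0\quad\text{are }O(\sqrt\vp).
\end{equation}

\smallskip\emph{Step 2: curves in the zero set.}
For $-2\le j\le1$ define the \emph{nodes}
\[
P_j:=(M+1)^2/4+j,\qquad Q_j:=(M-1)^2/4-j.
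\]
Each has fractional part $1/4$. Join $P_j$ to $Q_j$ by a \emph{rung}, and join nodes at distance $1$ by a \emph{rail}. Let $s>t$ lie within $1/8$ of the two ends of a rung or rail, with offsets $z,z'$ from these ends. The \emph{curve} of a rung consists of the points $(s,t)$ at which $\Phi=0$. The curve of a rail consists of the points $(s,Tt)$ at which $\Phi=0$. In the base case, substitution in \eqref{eq:base} gives their equations:
\begin{align*}
z+z'&=\tfrac12(z-z')^2&&\text{(rail)},\\
z+z'&=(2j+z-z')/M+R_j(z,z')/M^2&&\text{($j$th rung)},
\end{align*}
where $R_j$ is a polynomial not depending on $M$.

Thus each rung or rail, traversed in either direction, defines a smooth decreasing map of small offsets. For $z=O(M^{-1/2})$, a rail followed by the $j$th rung gives
\begin{equation}\label{eq:map}
z\mapsto z-2z^2+2j/M+O(M^{-3/2}),\quad\text{with derivative }1-4z+O(1/M).
\end{equation}
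Both partial derivatives in each base equation are nonzero. So, by \eqref{eq:close}, the maps for general $(m,w)\in\X$ are bi-Lipschitz, and they and their derivatives differ from the base ones by $O(\sqrt\vp)$.

\smallskip\emph{Step 3: moving a defect.}
Put a measure $k(s)\,ds$, $k\ge0$, on one of the curves, and add its mirror image. The defect of this measure at corresponding points is
\[
\begin{array}{c|cc}
&\text{at }s&\text{at }t\\\hline
\text{rung}&k(s)(t-Ts)&k(s)(s-Tt)\,|ds/dt|\\
\text{rail}&k(s)(Tt-Ts)&k(s)(t-s)\,|ds/dt|.
\end{array}
\]
The factors multiplying $k(s)$ are positive for a rung and negative for a rail, and are bounded away from $0$ and $\infty$ in absolute value. In the base case $f'=T$, so differentiation along the curve shows that $|dt/ds|$ equals $(t-Ts)/(s-Tt)$ or $(Tt-Ts)/(t-s)$, respectively. In both cases, the defect at $t$ is then $|dt/ds|^{-2}$ times the defect at $s$.

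Consider a path that alternates rails and rungs, starting with a rail and ending with a rung. Let $\Theta$ be its map on a closed interval $W$ of offsets, and let $\Theta_0$ be the base map. Given a bounded $\beta\ge0$ on $W$, cancel it by mass on the first curve, cancel the resulting negative defect by mass on the second, and so on. This produces a symmetric $\ka\ge0$, with marginal density $O(\|\beta\|_\infty)$, such that $\beta^*:=\beta+b[\ka]$ is nonnegative, vanishes off $\Theta(W)$, and satisfies
\begin{equation}\label{eq:move}
\beta^*(\Theta z)\le2\beta(z)/\Theta_0'(z)^2.
\end{equation}
For any fixed finite set of paths and intervals, this holds uniformly on $\X$ once $\vp$ is small.

\smallskip\emph{Step 4: removing a defect.}
We claim the following, uniformly on $\X$.
\begin{quote}
If $\beta\ge0$ is bounded and supported within $5/M$ of $\{P_{-2},Q_{-2}\}$, then there is a symmetric $\ka\ge0$ on the curves, with marginal density $O(\|\beta\|_\infty)$, such that $b[\ka]=-\beta$, and $a[\ka]=0$ within $1/8$ of $P_{-2}$.
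\end{quote}
By \eqref{eq:map}, the base maps of the two circuits $P_0P_{\pm1}Q_{\pm1}Q_0P_0$ satisfy
\[
G_\pm(z)=z-4z^2\pm2/M+O(M^{-3/2}),\qquad G_\pm'(z)=1-8z+O(1/M).
\]
Let $\Omega:=[-\frac12M^{-1/2},-\frac14M^{-1/2}]$. For large $M$ we have $G'_\pm\ge1+M^{-1/2}$ on $\Omega$, and
\begin{equation}\label{eq:drift}
\frac1{2M}\le\pm(G_\pm(z)-z)\le\frac4M\qquad\text{for }|z|\le\tfrac12M^{-1/2}.
\end{equation}
Hence any subinterval of $\Omega$ of length at most $1/M$ is sent into the interior of $\Omega$ by $G_+$ or by $G_-$.

Cut $\Omega$ into $N$ equal intervals, with $N$ large. Apply such maps to each interval until its length first exceeds $1/M$. The successive lengths grow geometrically and $\log G'_\pm$ is Lipschitz. So the logarithm of the derivative of each composition has oscillation bounded independently of $N$. That derivative is therefore at least $cN$, with $c=c(M)>0$.

Fix $N$ with $2N/(cN)^2\le1/2$, and take $\vp$ so small that the perturbed images still lie in $\Omega$. By \eqref{eq:move}, these $N$ paths replace any bounded nonnegative defect on $P_0+\Omega$ by another one there, of at most half the supremum norm. Repeating this and summing the measures removes the defect.

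A defect near $P_{-2}$ is first moved along $P_{-2}P_{-1}Q_{-1}Q_0P_0$, arriving at offsets $O(1/M)$. By \eqref{eq:drift}, each such offset has a neighborhood that an iterate of $G_-$ carries into the interior of $\Omega$. By compactness, finitely many paths bring the whole defect to $P_0+\Omega$. For a defect near $Q_{-2}$, interchange the letters $P$ and $Q$ throughout.

The node $P_{-2}$ is used only as the lower end of the rail $P_{-2}P_{-1}$. The mass for that rail has first coordinate near $P_{-1}$ or $TP_{-2}$. So $a[\ka]=0$ near $P_{-2}$, and the claim is proved.

\smallskip\emph{Step 5: inserting $\nu$.}
We may assume that $\nu$ lives on $[0,1]\times[-1,0]$, that its marginal densities are at most $1$, and that $xy=f_*(x)+g_*(y)$ on its support, with $f_*,g_*$ Lipschitz. Put
\[
p:=P_{-2},\quad q:=Tp,\quad h:=\eta r,\quad J:=[p,p+r+h],\quad\psi(x):=T(p+x)-q.
\]
Let $\gamma_*$ be the image of $rh\,\nu$ under $(x,y)\mapsto(p+r+hx,q+hy)$, and let $\gamma$ be $\gamma_*$ plus its mirror image. The marginal density of $\gamma$ is at most $r$, and $|v-Tu|=O(r)$ on its support. So $a[\gamma]$ and $b[\gamma]$ are $O(r^2)$. Also, $b[\gamma]$ vanishes off $J$, because $\psi([0,2h])\supseteq[-h,0]$. If $(p+x,q+y)\in\supp\gamma_*$, then
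\begin{equation}\label{eq:AB}
xy=A(x)+B(y),\quad A(x):=h^2f_*\Big(\frac{x-r}h\Big),\quad B(y):=ry+h^2g_*\Big(\frac yh\Big).
\end{equation}

Define a continuous function $\varphi$ on $[0,r+h]$ as follows. It equals $x\psi(x)-B(\psi(x))$ on $[0,2h]$ and $A(x)$ on $[r,r+h]$, and $\varphi'-\psi$ is constant on $[2h,r]$. Put $a_*(p+x):=\varphi'(x)-\psi(x)$. On the two outer intervals, $a_*=r(1+O(\eta+\sqrt\vp))$. Since $\varphi(2h)$ and $\varphi(r)$ are $O(rh)$, on the middle interval $a_*=r(\frac12+O(\eta+\sqrt\vp))$. Thus $r/4\le a_*\le2r$ on $J$.

\smallskip\emph{Step 6: a fixed point.}
Take the closed squares of side $1/4$ centered at the points $(P_j,Q_j)$ and at the points $(s,T_0t)$, where $s>t$ are the ends of a rail. Let $D$ be the union of these squares and their mirror images. Assign to $(m,w)\in\X$ the set of all pairs $(\gamma+\ka,\hat w)\in\X$ in which $\ka\ge0$ is symmetric and
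\begin{equation}\label{eq:fix}
\supp\ka\subseteq D\cap\{\Phi=0\},\qquad a[\gamma+\ka]=a_*\text{ on }J,\qquad b[\gamma+\ka]=0.
\end{equation}
All the data here are those built from $(m,w)$, so this set is convex.

It is also nonempty. Put a symmetric measure $\ka_*\ge0$ on the part over $J$ of the curve of $P_{-2}Q_{-2}$ and on its mirror image, so that $a[\ka_*]=a_*-a[\gamma]>0$ on $J$. Then $b[\gamma+\ka_*]=a_*+O(r^2)>0$ on $J$. Off $J$, this defect is nonnegative, is $O(r)$, and is supported within $5/M$ of $Q_{-2}$. Step 4 removes it without changing $a$ on $J$. The total marginal density is $O(r)\le\vp$, and \eqref{eq:w} takes care of $\hat w$.

The assignment has a closed graph. Indeed, convergence in $\X$ implies uniform convergence of the distribution functions of $m_1$. It therefore implies uniform convergence of $T$ away from the integers and of $f,\Phi,\varphi$, convergence of $\hat w$, and weak convergence of $\gamma$ and $a_*$. For $\ka$ carried by $D$, the conditions \eqref{eq:fix} say that $\int|\Phi|\,d\ka=0$ and
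\[
\int\phi_1(u)(v-Tu)\,d(\gamma+\ka)=\int\phi_1a_*\,d\la_1,\quad
\int(\phi_2(u)-\phi_2(Tu))(v-Tu)\,d(\gamma+\ka)=0
\]
for all continuous $\phi_1$ vanishing off $J$ and $\phi_2$ vanishing on $[-L,0]$. These equalities pass to the limit.

The Kakutani--Fan--Glicksberg theorem \cite{gl} states that a correspondence of a nonempty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and nonempty convex values, has a fixed point. At a fixed point, $m=\gamma+\ka$ and all the $\Lambda_i$ are equal. By \eqref{eq:defect}, \eqref{eq:fix} and symmetry, $\Phi$ vanishes on the graph of $T$ and on $\supp\ka$.

It remains to consider $\gamma$. Since $f'=T+a_*$ on $J$, there is a function $\tilde B$ such that
\[
\Phi(p+x,q+y)=xy-\varphi(x)-\tilde B(y)\qquad(0\le x\le r+h).
\]
Taking $y=\psi(x)$ with $0\le x\le2h$ shows that $\tilde B=B$ on $[-h,0]$. By \eqref{eq:AB}, $\Phi$ vanishes on $\supp\gamma_*$, and hence on all of $\supp\mu$. Finally, the square $[p+r,p+r+h]\times[q-h,q]$ misses both $D$ and the graph of $T$. The restriction of $\mu$ to it is therefore $\gamma_*$.
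\end{proof}

To apply the theorem, we return to the measures $\nu_\pi$.

\begin{lemma}\label{lem:split}
If $\pi$ is an involution and $\pi(j)\le2j-\frac12\sqrt j$ for all $j$, then $xy$ splits on $\supp\nu_\pi$.
\end{lemma}

\begin{proof}
The hypothesis gives $4^{-j}=O(r_{\pi(j)})$. With $(x,y)$ as in \eqref{eq:digits}, put $y_i:=\sum_{j\le i}c_j\omega_{\pi(j)}$. Each of $x$ and $y$ determines $\omega$, so we may define
\[
f_*(x):=\sum_ic_i\omega_iy_i,\qquad g_*(y):=\sum_jc_j\omega_{\pi(j)}\sum_{i<j}c_i\omega_i.
\]
Then $xy=f_*(x)+g_*(y)$. If $\omega$ and $\omega'$ first differ at place $k$, then $|x-x'|\ge r_k$ and
\[
f_*(x)-f_*(x')=\sum_{i\ge k}c_i(\omega_i-\omega_i')y_i+\sum_ic_i\omega_i'(y_i-y_i').
\]
Since $y_i=y+O(2^{-i})$, the first sum is $y(x-x')+O(4^{-k})$. The second is bounded in absolute value by
\[
\sum_{j\colon\pi(j)\ge k}c_j\sum_{i\ge j}c_i=O\Big(\sum_{j\colon\pi(j)\ge k}4^{-j}\Big)=O\Big(\sum_{l\ge k}r_l\Big)=O(r_k).
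\]
So $f_*$ is Lipschitz on $E$. The same argument, applied to the sequence $\omega\circ\pi$, works for $g_*$. Both extend to Lipschitz functions on $\R$.
\end{proof}

\begin{corollary}\label{cor:rho}
There is a copula with $\si_\rho^2=0$ for which every Borel set of full measure has packing dimension at least $3/2$; in particular, $\dim_PS=3/2$. There is also one for which every such set has Hausdorff dimension at least $4/3$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:rho} and Lemma~\ref{lem:digits}, we need involutions as in Lemma~\ref{lem:split} with $\limsup H(k)/k\ge3/2$ and with $\liminf H(k)/k\ge4/3$, respectively.

For the first, put $l_i:=4^i-2^i$ for $i\ge1$. Exchange $j$ with $j+l_i$ for $4^i<j\le4^i+l_i$, and fix all other integers. Then $H(4^i+l_i)=4^i+2l_i$, and the ratio tends to $3/2$.

For the second, fix $1$. Go through $j=2,3,\dots$ in order and, if $j$ is still unpaired, pair it with $2j-\lfloor\sqrt j\rfloor$. The latter exceeds $j$ and increases strictly with $j$, so this defines an involution. Let $N(k)$ count the pairs whose smaller member is at most $k$. Then $H(k)=1+2N(k)$ and $N(k)+N(k/2)=k+O(\sqrt k)$. The lower and upper limits of $N(k)/k$ therefore satisfy $\underline l=1-\overline l/2$ and $\overline l=1-\underline l/2$. Both equal $2/3$, so $H(k)/k\to4/3$.
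\end{proof}

Theorem~\ref{th:upper} applies in cases that the conditions of \cite{pi} cannot reach. For instance, the copula of Corollary~\ref{cor:tau} satisfies none of those conditions, since each would give $\si_\tau^2>0$. Yet its dimension forces $\si_\rho^2>0$.

Corollary~\ref{cor:rho} shows that the exponent $3/2$ is exact for packing dimension, and hence for upper box dimension. For Hausdorff dimension the threshold is strictly smaller, by Theorem~\ref{th:upper}(b). We have not determined where it lies in $[4/3,(3+\sqrt{33})/6]$.

\end{document}
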